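# ε-OPTIMALITY IN REVERSE CONVEX OPTIMIZATION WITHOUT QUALIFICATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a necessary and sufficient condition, in terms of Fenchel ε-subdifferentials, for global ε-optimality under an arbitrary family of reverse convex constraints $h_t(x)\ge 0$. The data are proper lower semicontinuous convex functions on a locally convex space. No subdifferentiability, activity or qualification hypothesis is needed. Three simplifications lead from this condition to the inclusion proposed by El Maghri and Sellak for one constraint, and we prove a converse for each of them. In particular, their inclusion is not necessary in general: over a compact convex subset of $\mathbb R^n$, it is valid for all finite convex data if and only if this set is a polytope. We also determine the objectives for which any criterion of inclusion type exists. Additional convex constraints are treated without a Slater condition, and a question of the same authors on equality constraints is answered.

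*Keywords.* Reverse convex optimization. ε-Optimality. ε-Subdifferentials. Infinite systems. Polytopes.

## 1 Introduction

In many global optimization models, the only nonconvex requirement is that the decision variable must avoid certain convex regions. This leads to the reverse optimization problem

$$
\text{(ROP)}\qquad \operatorname{Min}\ f(x)\quad\text{subject to}\quad h_t(x)\ge 0\quad (t\in T),
$$

where $f,h_t:X\to\mathbb R\cup\{+\infty\}$ are convex. A convex constraint $x\in C$ is included by adding the indicator function $\delta_C$ to $f$. The feasible set may be disconnected, so global optimality cannot be decided from local information.

For one constraint and exact solutions, optimality criteria are due to Tuy [13], Strekalovsky [11], Hiriart-Urruty [7] and Tseveendorj [12]. The criterion in [7] uses ε-subdifferentials of finite convex functions. El Maghri and Sellak [4] proposed an extension to approximate solutions and extended-valued data. They assume that $f$ is convex, that $h(\bar x)=0$, that $\inf_X f<f(\bar x)-\varepsilon$, and that

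$$
(\mathcal H')\qquad \partial h(x)\neq\emptyset\quad\text{for every }x\in\operatorname{dom}h .
$$

Their main theorem [4, Theorem 3] asserts that $\bar x$ is then ε-optimal if and only if

$$
\forall\varepsilon'\ge0,\qquad \partial_{\varepsilon'}h(\bar x)\subseteq\bigcup_{\alpha>0}\partial_{\alpha\varepsilon+\varepsilon'}(\alpha f)(\bar x).\tag{1}
$$

The necessity part requires further assumptions, as the examples in Remark 1 show.

Several constraints have mostly been studied within DC programming. Lemaire [9] and Martínez-Legaz and Volle [10] obtained duality theorems by decomposing the problem into convex programs. For finitely many nonstrict constraints, this method uses subdifferentiability together with a Slater condition [10] or a Farkas–Minkowski condition (Harada and Kuroiwa [6]). Dolgopolik [3] gave global optimality conditions for finite-valued DC functions on Hilbert spaces. Correa, López and Pérez-Aros [1] allow infinitely many constraints in locally convex spaces, under a continuity assumption and with a common control function. Their necessary condition is shown to be sufficient when the multiplier of the objective stays away from zero. If that multiplier is merely positive, optimality is obtained relative to the points where the control function is subdifferentiable [1, Theorems 3.1 and 3.5].

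In this paper, we obtain one condition that is necessary and sufficient for arbitrary $T$ and arbitrary proper lower semicontinuous convex data (Theorem 1). We use the decomposition idea of [9, 10], but attach to each constraint a *sequence* of approximate subgradients with vanishing tolerances. This removes $(\mathcal H')$. A classical consistency theorem [2, 5] then replaces the qualification conditions.

We also show that the form of the criterion is forced. For a given objective, an inclusion such as (1), with any right-hand side whatever, can characterize ε-optimality for all $h$ exactly when the set $\{f<f(\bar x)-\varepsilon\}$ lies in the algebraic interior of $\operatorname{dom}f$ (Theorem 2). The closure in our criterion can be omitted for all constraint families exactly when the lower level sets of $f$ are weakly compact, and exact multipliers over a weakly compact set require polyhedrality (Theorem 3). Finally, we treat additional convex constraints and answer the question in [4, Remark 3(b)].

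## 2 A linearization approach

Let $X$ be a real separated locally convex space. Closures in its dual $X^*$ are weak\* closures. We write $\Gamma_0(X)$ for the set of proper lower semicontinuous (l.s.c.) convex functions, and $\operatorname{core}$ for the algebraic interior. For $\bar x\in\operatorname{dom}\varphi$ and $\gamma\in\mathbb R$, put

$$
\partial_\gamma\varphi(\bar x)=\{x^*\in X^*:\ \forall x\in X,\ \varphi(x)-\varphi(\bar x)\ge\langle x^*,x-\bar x\rangle-\gamma\}.
$$

This set is empty if $\gamma<0$. A *minorant* always means a continuous affine minorant. The minorants of $\varphi$ are exactly the functions

$$
\varphi(\bar x)-\varepsilon'+\langle x^*,\cdot-\bar x\rangle,\qquad \varepsilon'\ge0,\quad x^*\in\partial_{\varepsilon'}\varphi(\bar x),\tag{2}
$$

and every $\varphi\in\Gamma_0(X)$ is the supremum of its minorants (see [14]).

Throughout, $f,h_t\in\Gamma_0(X)$, $\varepsilon\ge0$, and $\bar x$ is a feasible point at which the data are finite:

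$$
\bar x\in\operatorname{dom}f,\qquad 0\le h_t(\bar x)<+\infty\quad(t\in T).
$$

The feasible set is $S=\{x: h_t(x)\ge0\ \forall t\in T\}$, the value $+\infty$ being allowed. We set

$$
r=f(\bar x)-\varepsilon,\qquad L=\{x\in X: f(x)<r\}.
$$

Thus $\bar x$ is ε-optimal if and only if $S\cap L=\emptyset$.

We use two kinds of families $\tau=(x_j^*,e_j)_{j\in J}$ in $X^*\times\mathbb R$.

- A *simple selection* has $J=T$ and, for some $\varepsilon'_t\ge0$,
$$x_t^*\in\partial_{\varepsilon'_t}h_t(\bar x),\qquad e_t=\varepsilon'_t-h_t(\bar x).$$
- A *sequential selection* has $J=T\times\{1,2,\dots\}$ and, for some $\varepsilon'_{t,n}\ge0$,
$$x_{t,n}^*\in\partial_{\varepsilon'_{t,n}}h_t(\bar x),\qquad e_{t,n}=\varepsilon'_{t,n}-h_t(\bar x)-\tfrac1n.$$

In both cases, put

$$
a_j(x)=\langle x_j^*,x-\bar x\rangle-e_j,\qquad P_\tau=\{x\in X: a_j(x)\ge0\ \ \forall j\in J\}.
$$

By (2), a simple selection amounts to choosing a minorant $a_t$ of each $h_t$. A sequential selection amounts to choosing minorants $a_{t,n}-1/n$ of $h_t$. Simple selections will be used under the following weakening of $(\mathcal H')$:

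$$
(\mathcal H_0)\qquad \partial h_t(z)\ne\emptyset\quad\text{whenever } t\in T,\ z\in L\text{ and }h_t(z)=0 .
$$

**Lemma 1.** *The set $S$ is the union of the sets $P_\tau$ over all sequential selections. For simple selections, the sets $P_\tau$ are contained in $S$, and they cover $S\cap L$ if $(\mathcal H_0)$ holds.*

*Proof.* The inclusions $P_\tau\subseteq S$ follow from $a_{t,n}\le h_t+1/n$ and $a_t\le h_t$.

Let $x\in S$. Since $h_t(x)>-1/n$, some minorant of $h_t$ exceeds $-1/n$ at $x$. These minorants define a sequential selection with $x\in P_\tau$.

Now let $x\in S\cap L$ and assume $(\mathcal H_0)$. If $h_t(x)>0$, some minorant of $h_t$ is positive at $x$. If $h_t(x)=0$, a subgradient at $x$ gives a minorant vanishing at $x$. This defines a simple selection with $x\in P_\tau$. □

Let $\mathbb R_+^{(J)}$ denote the set of nonnegative families with finite support. Sums are taken over the support, and $\langle\lambda,e\rangle=\sum_j\lambda_je_j$. For $\alpha>0$, $\lambda\in\mathbb R_+^{(J)}$, $\eta,\kappa\in\mathbb R$ and $v\in X^*$, the definitions give

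$$
\begin{aligned}
&v+\sum_j\lambda_jx_j^*\in\partial_{\alpha(\varepsilon+\eta)+\langle\lambda,e\rangle-\kappa}(\alpha f)(\bar x)\\
&\qquad\Longleftrightarrow\quad \alpha(f-r+\eta)-\sum_j\lambda_ja_j\ \ge\ \kappa+\langle v,\cdot-\bar x\rangle\quad\text{on }X.
\end{aligned}\tag{3}
$$

In particular, for one constraint with $h(\bar x)=0$, the inclusion (1) means that

$$
\text{every minorant } a \text{ of } h \text{ satisfies } a\le\alpha(f-r)\text{ for some }\alpha>0.\tag{4}
$$

## 3 Auxiliary results

The first two lemmas are known, and we include their short proofs. Lemma 2 is a form of the consistency theorem of Fan [5] and of Dinh, Goberna and López [2]. Lemma 3 is the multiplier rule for one convex inequality with a Slater point.

**Lemma 2.** *Let $\varphi,\psi_j\in\Gamma_0(X)$, $j\in J$. Let $W$ be the set of all $v\in X^*$ such that*

$$
\alpha\varphi+\sum_j\lambda_j\psi_j\ge1+\langle v,\cdot-\bar x\rangle\quad\text{for some }\alpha>0,\ \lambda\in\mathbb R_+^{(J)}.
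$$

*Then the system $\varphi(x)\le0$, $\psi_j(x)\le0$ $(j\in J)$ has no solution if and only if $0\in\operatorname{cl}W$.*

*Proof.* If $x$ is a solution, then $\langle v,x-\bar x\rangle\le-1$ for all $v\in W$, so $0\notin\operatorname{cl}W$.

Conversely, suppose that $0\notin\operatorname{cl}W$. Identify a continuous affine function $a$, with linear part $x^*$, with $(x^*,a(\bar x))\in X^*\times\mathbb R$. Let $K$ be the set of all minorants of the functions $\alpha\varphi+\sum_j\lambda_j\psi_j$, where $\alpha>0$ and $\lambda\in\mathbb R_+^{(J)}$. This set is nonempty and stable under sums and positive multiples.

If a net $(v_i,c_i)$ in $K$ converged to $(0,1)$, then $v_i/c_i$ would eventually belong to $W$ and would tend to $0$. Hence $(0,1)\notin\operatorname{cl}K$. By separation, there is $(u,s)\in X\times\mathbb R$ such that

$$
\langle x^*,u\rangle+s\,a(\bar x)\le0<s\qquad\text{for all }a\in K.
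$$

So every $a\in K$ is nonpositive at $x=\bar x+u/s$.

The minorants of $\varphi$ belong to $K$, whence $\varphi(x)\le0$. If $b$ and $c$ are minorants of $\varphi$ and $\psi_j$ respectively, then $\alpha b+c\in K$ for all $\alpha>0$. Letting $\alpha\downarrow0$ gives $c(x)\le0$. Hence $\psi_j(x)\le0$, and $x$ is a solution. □

**Lemma 3.** *Let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be convex and take a negative value. An affine function $a$ is nonpositive on $\{\varphi<0\}$ if and only if $a\le\alpha\varphi$ on $\operatorname{dom}\varphi$ for some $\alpha\ge0$.*

*Proof.* Sufficiency is clear. For necessity, the convex set

$$
\{(p,q)\in\mathbb R^2:\ \exists x\in\operatorname{dom}\varphi,\ p>\varphi(x),\ q>-a(x)\}
$$

misses the origin. So there is $(\alpha,\beta)\in\mathbb R^2_+\setminus\{0\}$ with $\alpha\varphi-\beta a\ge0$ on $\operatorname{dom}\varphi$. Since $\varphi$ takes a negative value, $\beta>0$, and we divide by $\beta$. □

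The next construction produces a feasible point that no single minorant detects.

**Lemma 4.** *Let $z\in L\setminus\operatorname{core}(\operatorname{dom}f)$. There is $h\in\Gamma_0(X)$ with $h(\bar x)=h(z)=0$ such that every minorant of $h$ is negative on $L$.*

*Proof.* The set $D=\{f\le f(\bar x)\}$ is closed, convex and contains $L\cup\{\bar x\}$. We first find a closed convex set $E\subseteq X\times[0,\frac12]$ and a point $w\in X$ such that

$$
D\times\{0\}\subseteq E,\qquad (w,\tfrac12)\in E,\qquad (z,s)\notin E\ \text{ and }\ (\bar x,s)\notin E\quad\text{for all }s>0.\tag{5}
$$

*Case 1: $z+\theta(z-\bar x)\notin D$ for all $\theta>0$.* Since $f(z)<f(\bar x)$, convexity also gives $\bar x+\theta(\bar x-z)\notin D$ for all $\theta>0$. Take $w=(z+\bar x)/2\in D$ and

$$
E=\Big\{(x,s)\in X\times[0,\tfrac12]:\ \frac{x-sw}{1-s}\in D\Big\}.
$$

This set is closed. It is convex because its defining condition reads $x\in sw+(1-s)D$. With $\theta=s/(2-2s)$, the quotient equals $z+\theta(z-\bar x)$ for $x=z$, and $\bar x+\theta(\bar x-z)$ for $x=\bar x$. Hence (5) holds.

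*Case 2: $z=\beta\bar x+(1-\beta)z'$ for some $z'\in D$ and $0<\beta<1$.* This is the negation of Case 1. Since $\operatorname{dom}f$ is convex and $z$ is not in its core, there is $d\in X$ with $z+sd\notin\operatorname{dom}f$ for all $s>0$. Take $w=z-d/2$ and

$$
E=\{(x,s)\in X\times[0,\tfrac12]:\ x+sd\in D\}.
$$

If $\bar x+sd\in D$ for some $s>0$, then $z+\beta sd\in D$, which is impossible. Hence (5) holds again.

Now define

$$
h(x)=\min\{-\sqrt s:\ (x,s)\in E\},\qquad \min\emptyset=+\infty.
$$

This function is convex, being the marginal of a convex function. Its level sets are projections of closed sets along the compact factor $[0,\frac12]$, so they are closed. Thus $h\in\Gamma_0(X)$, and $h(z)=h(\bar x)=0$ by (5).

Let $a$ be a minorant of $h$ and let $x\in D$. For $0<\theta<1$, we have $((1-\theta)x+\theta w,\theta/2)\in E$. Therefore

$$
(1-\theta)a(x)\le-\sqrt{\theta/2}-\theta a(w).
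$$

The right-hand side is negative for small $\theta$, so $a(x)<0$. □

## 4 The main results

For a selection $(x_j^*,e_j)_{j\in J}$, consider the following conditions:

$$
\begin{aligned}
(\mathcal C_1)\quad&\forall\eta>0,\quad 0\in\operatorname{cl}\bigcup_{\alpha>0,\ \lambda\in\mathbb R_+^{(J)}}\Big(\partial_{\alpha(\varepsilon+\eta)+\langle\lambda,e\rangle-1}(\alpha f)(\bar x)-\sum_j\lambda_jx_j^*\Big);\\
(\mathcal C_2)\quad&\forall\eta>0,\ \ \exists\lambda\in\mathbb R_+^{(J)},\quad \sum_j\lambda_jx_j^*\in\partial_{\varepsilon+\eta+\langle\lambda,e\rangle}f(\bar x);\\
(\mathcal C_3)\quad&\exists\lambda\in\mathbb R_+^{(J)},\quad \sum_j\lambda_jx_j^*\in\partial_{\varepsilon+\langle\lambda,e\rangle}f(\bar x).
\end{aligned}
$$

We say that a closed convex set $C$ *has polyhedral images* if $A(C)$ is a polyhedron for every $k$ and every continuous linear map $A:X\to\mathbb R^k$. Examples are $X$ itself and the finite intersections of closed half-spaces. In $\mathbb R^n$ there are no others.

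**Theorem 1.** *Let $T$ be any set, let $f,h_t\in\Gamma_0(X)$ and $\varepsilon\ge0$, and let $\bar x\in\operatorname{dom}f$ satisfy $0\le h_t(\bar x)<+\infty$ for all $t\in T$. Then*

$$
\bar x\text{ is ε-optimal for (ROP)}\quad\Longleftrightarrow\quad\text{every sequential selection satisfies }(\mathcal C_1).
$$

*Moreover, the criterion simplifies as follows.*

*(i) Under $(\mathcal H_0)$, sequential selections may be replaced by simple ones, both here and in (ii).*

*(ii) If $\{f\le\rho\}$ is weakly compact for every $\rho<r$, then $(\mathcal C_1)$ may be replaced by $(\mathcal C_2)$.*

*(iii) Suppose that $T$ is finite and $(\mathcal H_0)$ holds. Suppose also that $f=f_0+\delta_C$ is bounded below, where $f_0:X\to\mathbb R$ is convex and continuous and $C$ has polyhedral images. Then $\bar x$ is ε-optimal if and only if every simple selection satisfies $(\mathcal C_3)$.*

*Proof.* By Lemma 1, $\bar x$ is ε-optimal if and only if

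$$
P_\tau\cap L=\emptyset\tag{6}
$$

for every sequential selection $\tau$. Under $(\mathcal H_0)$, the same holds with simple selections. So we fix a selection of either kind and compare (6) with the three conditions.

Property (6) says that, for every $\eta>0$, the system

$$
f(x)-r+\eta\le0,\qquad -a_j(x)\le0\quad(j\in J)
$$

has no solution. By (3) with $\kappa=1$, the set $W$ associated with this system in Lemma 2 is the union appearing in $(\mathcal C_1)$. Hence (6) is equivalent to $(\mathcal C_1)$. This proves the first assertion and (i).

By (3) with $\alpha=1$, $\kappa=0$ and $v=0$, the memberships in $(\mathcal C_2)$ and $(\mathcal C_3)$ read

$$
\sum_j\lambda_ja_j\le f-r+\eta,\tag{7}
$$

with $\eta>0$ and $\eta=0$ respectively.

*Sufficiency in (ii) and (iii):* inequality (7) gives $f\ge r-\eta$ on $P_\tau$. So each of $(\mathcal C_2)$ and $(\mathcal C_3)$ implies (6), without further assumptions.

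*Necessity in (ii):* assume (6), let $\eta>0$ and put $\rho=r-\eta$. If $\inf f\ge\rho$, take $\lambda=0$. Otherwise $K=\{f\le\rho\}$ is a nonempty weakly compact subset of $L$. Since $f$ is weakly l.s.c., $\inf f$ is finite.

By compactness, there is a finite set $J_0\subseteq J$ such that $K$ misses $\{a_j\ge0\ \forall j\in J_0\}$. The image of $K$ under $(a_j)_{j\in J_0}$ is compact, convex and disjoint from the nonnegative orthant. Strong separation gives $\mu\in\mathbb R_+^{(J)}$ with

$$
a:=\sum_j\mu_ja_j\le-1\quad\text{on }K.
$$

By Lemma 3, $a+1\le\alpha(f-\rho)$ on $\operatorname{dom}f$ for some $\alpha\ge0$. We also have $-1\le\beta(f-\rho)$ with $\beta=(\rho-\inf f)^{-1}>0$. Adding these inequalities gives (7) with $\lambda=\mu/(\alpha+\beta)$.

*Necessity in (iii):* assume (6) for a simple selection. If $P_\tau\cap C=\emptyset$, the image of $C$ under $(a_j)_{j\in J}$ is a polyhedron disjoint from the nonnegative orthant. Farkas' lemma gives $\mu\ge0$ with $\sum_j\mu_ja_j\le-1$ on $C$. Then $\lambda=\max\{r-\inf f,0\}\,\mu$ satisfies (7) with $\eta=0$.

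If $P_\tau\cap C\ne\emptyset$, then $f_0\ge r$ on this convex set. We separate $(P_\tau\cap C)\times\{0\}$ from the strict epigraph of $f_0-r$, which is open. The hyperplane is not vertical, because $f_0$ is finite everywhere. This gives a minorant $b$ of $f_0-r$ with $b\ge0$ on $P_\tau\cap C$.

The image $Q$ of $C$ under $x\mapsto((a_j(x))_j,b(x))$ is a polyhedron. The linear program

$$
\min\{q:\ (y,q)\in Q,\ y\ge0\}
$$

is feasible and has a nonnegative value. By linear programming duality, there is $\lambda\ge0$ with $\langle\lambda,y\rangle\le q$ on $Q$. Hence $\sum_j\lambda_ja_j\le b\le f_0-r$ on $C$, which is (7) with $\eta=0$. □

**Remark 1.** We compare Theorem 1 with [4, Theorem 3].

(a) Take one constraint and $L\ne\emptyset$. Then $\lambda=0$ is impossible in $(\mathcal C_3)$. Setting $\alpha=1/\lambda$ turns the criterion of (iii) into (1), with $\varepsilon'-h(\bar x)$ in place of $\varepsilon'$ on the right-hand side.

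(b) The lower bound in (iii) cannot be dropped. On $\mathbb R$, let $f(x)=x$, $h(x)=\max\{x,-1\}$ and $\bar x=0$. This point is optimal, and the assumptions of [4, Theorem 3] hold for every $\varepsilon\ge0$. But $0\in\partial_1h(0)$, whereas the right-hand side of (1) is $]0,+\infty[$.

(c) Compactness and a Slater point do not make (1) necessary either. Let $C$ be the closed unit disc of $\mathbb R^2$, let $0\le\varepsilon\le1$, and take

$$
f(x)=x_1+\delta_C(x),\qquad h(x)=\max\{x_2-1,\ x_1-\varepsilon\},\qquad \bar x=(\varepsilon,0).
$$

Here $r=0$, and all feasible points of $C$ have $x_1\ge0$. So $\bar x$ is ε-optimal. Condition (4) would give $x_2-1\le\alpha x_1$ on $C$, that is, $\sqrt{1+\alpha^2}\le1$ with $\alpha>0$. Thus necessity fails in [4, Theorems 3 and 4]. The proof given there excludes a zero multiplier for the objective, but that case can occur. Condition $(\mathcal C_2)$ does hold for this minorant, with $\lambda=1/(2\eta)$.

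(d) Lower semicontinuity of $f$ is not assumed in [4], but no general criterion that sees $f$ only through the sets $\partial_\gamma f(\bar x)$ can do without it. Let $f=x_1+\delta_{[0,1]^2}$, $h=-x_2$ and $\bar x=(1,0)$. This point is not optimal. Raising $f$ to $1$ on the edge $x_2=0$ makes it optimal, while preserving convexity and all the sets $\partial_\gamma f(\bar x)$.

One may ask whether the sequences could be avoided by a better choice of the right-hand side in (1). The next theorem decides this for every objective. We use the convention $0f=\delta_{\operatorname{dom}f}$. Part (a) is a criterion of the type given in [7].

**Theorem 2.** *Fix $f\in\Gamma_0(X)$, $\bar x\in\operatorname{dom}f$ and $\varepsilon\ge0$ with $L\neq\emptyset$, and consider one constraint $h(x)\ge 0$.*

*(a) Suppose that $L\subseteq\operatorname{core}(\operatorname{dom}f)$, and let $h\in\Gamma_0(X)$ with $0\le h(\bar x)<+\infty$. Then $\bar x$ is ε-optimal if and only if $\inf_Xh<0$ and*

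$$
\forall\varepsilon'\ge0,\qquad\partial_{\varepsilon'}h(\bar x)\subseteq\bigcup_{\alpha\ge0}\partial_{\alpha\varepsilon+\varepsilon'-h(\bar x)}(\alpha f)(\bar x).\tag{8}
$$

*(b) Otherwise, there is $h\in\Gamma_0(X)$ with $h(\bar x)=0$ for which $\bar x$ is not ε-optimal, and which has the following property. Any finitely many relations $x_i^*\in\partial_{\varepsilon_i'}h(\bar x)$ are also satisfied by some $\tilde h\in\Gamma_0(X)$ with $\tilde h(\bar x)=0$ for which $\bar x$ is ε-optimal.*

*Consequently, $L\subseteq\operatorname{core}(\operatorname{dom}f)$ holds if and only if there are sets $\Phi(\varepsilon')\subseteq X^*$ such that, for all $h\in\Gamma_0(X)$ with $h(\bar x)=0$,*

$$
\bar x\text{ is ε-optimal}\quad\Longleftrightarrow\quad\forall\varepsilon'\ge0,\quad\partial_{\varepsilon'}h(\bar x)\subseteq\Phi(\varepsilon').
$$

*Proof.* (a) By (2), condition (8) says that each minorant $a$ of $h$ satisfies $a\le\alpha(f-r)$ on $\operatorname{dom}f$ for some $\alpha\ge0$. By Lemma 3, this is equivalent to $h\le0$ on $L$.

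*Necessity:* ε-optimality means that $h<0$ on the nonempty set $L$. Both conditions follow.

*Sufficiency:* suppose that $h\le0$ on $L$ and $h(y)<0$ for some $y$. Let $z\in L$. Since $z\in\operatorname{core}(\operatorname{dom}f)$ and $f(z)<r$, convexity gives $z'=z+s(z-y)\in L$ for small $s>0$. Hence

$$
h(z)\le\frac{h(z')+s\,h(y)}{1+s}<0.
$$

(b) Choose $z\in L\setminus\operatorname{core}(\operatorname{dom}f)$ and let $h$ be given by Lemma 4. The point $z$ is feasible, so $\bar x$ is not ε-optimal. Let $a_1,\dots,a_k$ be the minorants of $h$ associated by (2) with the given relations, and put

$$
\tilde h=\max\{a_1,\dots,a_k,\ f-f(\bar x)\}.
$$

Then $\tilde h(\bar x)=0$, each $a_i$ is a minorant of $\tilde h$, and $\tilde h<0$ on $L$. This proves (b).

For the last assertion, in case (a) take for $\Phi(\varepsilon')$ the right-hand side of (8), and delete $0$ from $\Phi(0)$. Indeed, when $h(\bar x)=0$, the condition $\inf h<0$ means that $0\notin\partial h(\bar x)$. In case (b), suppose that such sets exist. The functions $\tilde h$ show that $\partial_{\varepsilon'}h(\bar x)\subseteq\Phi(\varepsilon')$ for all $\varepsilon'\ge0$, although $\bar x$ is not ε-optimal for $h$. This is a contradiction. □

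We now prove a converse to each of the simplifications in Theorem 1.

**Theorem 3.** *Fix $\varepsilon\ge0$.*

*(i) Let $h\in\Gamma_0(X)$ and $h(\bar x)=0$. The inclusion (1) is sufficient for ε-optimality, for every $f\in\Gamma_0(X)$ finite at $\bar x$, if and only if $\partial h(z)\ne\emptyset$ at every zero $z\ne\bar x$ of $h$.*

*(ii) Let $f\in\Gamma_0(X)$ and $\bar x\in\operatorname{dom}f$. Condition $(\mathcal C_2)$ for all selections is necessary for ε-optimality, for every family $(h_t)$, if and only if $\{f\le\rho\}$ is weakly compact for every $\rho<r$. This holds for either kind of selection.*

*(iii) Let $C$ be nonempty, convex and weakly compact. Consider all data $f=f_0+\delta_C$, $h$ and $\bar x\in C$ such that $f_0,h:X\to\mathbb R$ are convex and continuous, $h(\bar x)=0$ and $L\neq\emptyset$. The inclusion (1) characterizes ε-optimality for all these data if and only if $C$ has polyhedral images. For $X=\mathbb R^n$, this means that $C$ is a polytope.*

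*Proof.* (i) *Sufficiency:* since $\bar x\notin L$, the hypothesis $(\mathcal H_0)$ holds. By (4), the inclusion (1) gives (6) for every simple selection, and Lemma 1 applies.

*Necessity:* let $z\ne\bar x$ with $h(z)=0$ and $\partial h(z)=\emptyset$. Write $x_s=z+s(\bar x-z)$. Define $f(x_s)=(1+\varepsilon)s$ for $0\le s\le1$, and $f=+\infty$ elsewhere. Then $r=1$ and $z\in S\cap L$, so $\bar x$ is not ε-optimal.

Every minorant $a$ of $h$ has $a(z)<0$ and $a(\bar x)\le0$. With $\alpha=-a(z)>0$, we obtain

$$
a(x_s)\le\alpha(s-1)\le\alpha\big(f(x_s)-r\big)\qquad(0\le s\le1).
$$

Thus (4), and hence (1), holds.

(ii) *Sufficiency:* an ε-optimal point satisfies (6) for selections of both kinds, and the proof of Theorem 1(ii) gives $(\mathcal C_2)$.

*Necessity:* let $\rho<r$ and suppose that $K=\{f\le\rho\}$ is nonempty. The sets $\{b<0\}$, with $b$ continuous and affine, form a subbase of the weak topology. By Alexander's subbase lemma, it suffices to show that every cover of $K$ by such sets $\{b_i<0\}$, $i\in I$, has a finite subcover.

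Let $T$ consist of the functions $b_i$ and of all continuous affine functions that are nonnegative on $K$. Since $K$ is closed and convex, the sets $\{b<0\}$, $b\in T$, cover $X$. Put

$$
h_b=\max\{b,\ f-r\}\qquad(b\in T).
$$

Then $0\le h_b(\bar x)<+\infty$ and $S=X\setminus L$. So $\bar x$ is ε-optimal.

Apply $(\mathcal C_2)$, with $0<\eta<r-\rho$, to the selection $a_b=b$, or to $a_{b,n}=b+1/n$. In either case, (7) gives a finite nonnegative combination $\sum_b\lambda_bb$ that is negative on $K$. At each point of $K$, one of the functions in this combination is negative, and it must be one of the $b_i$. This yields a finite subcover.

(iii) *Sufficiency:* $f$ is bounded below by weak compactness, and $(\mathcal H_0)$ holds by continuity of $h$. Apply Theorem 1(iii) and Remark 1(a).

*Necessity:* let $\sigma(u)=\max_{x\in C}\langle u,x\rangle$. We claim that, for all $u,v\in X^*$,

$$
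\theta\mapsto\sigma(u+\theta v)\quad\text{is affine on }[0,\theta_0]\text{ for some }\theta_0>0.\tag{9}
$$

Let $F$ be the set of maximizers of $u$ on $C$, and let $x_0$ maximize $v$ on $F$. It suffices to show that $x_0$ maximizes $u+\theta_0v$ on $C$ for some $\theta_0>0$, since it then maximizes $u+\theta v$ for all $\theta\in[0,\theta_0]$. This is clear if $F=C$.

If $F\ne C$, choose $\bar x\in C$ and $\ell=pu+qv$, with $p,q>0$, such that $\langle\ell,x_0-\bar x\rangle=\varepsilon$. For $\varepsilon=0$, take $\bar x=x_0$. For $\varepsilon>0$, take $\bar x\in C\setminus F$, choose $p/q$ large, and rescale $(p,q)$. Put

$$
f=-\ell+\delta_C,\qquad h(x)=\max\{\langle u,x-x_0\rangle,\ \langle\ell,\bar x-x\rangle\}.
$$

Then $h(\bar x)=0$ and $r=f(x_0)$. A feasible point $x\in C$ either lies in $F$, where $f\ge f(x_0)$, or satisfies $f(x)\ge f(\bar x)$. Hence $\bar x$ is ε-optimal.

If $L=\emptyset$, then $x_0$ maximizes $\ell$ on $C$. Otherwise (4), applied to the minorant $\langle u,\cdot-x_0\rangle$, shows that $x_0$ maximizes $u+\alpha\ell$ on $C$ for some $\alpha>0$. In both cases, (9) follows.

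Apply (9) to $u+\theta v$ and $\pm v$ for each $\theta\in[-1,1]$. By compactness, $\theta\mapsto\sigma(u+\theta v)$ is piecewise affine on $[-1,1]$, with finitely many pieces. This holds for all $u,v\in X^*$.

The image of $C$ under $(u,v):X\to\mathbb R^2$ is compact and convex, with support function $(p,q)\mapsto\sigma(pu+qv)$. This function is therefore piecewise affine on the four sides of the square $[-1,1]^2$. So the image is defined by the finitely many support inequalities associated with the corners and the break points. It is a polygon, possibly degenerate.

Finally, let $A:X\to\mathbb R^k$ be continuous and linear. All two-dimensional projections of $A(C)$ are polygons. Klee's theorem [8] states that a finite-dimensional compact convex set with this property is a polytope. Hence $C$ has polyhedral images. □

**Remark 2.** Two comments complete Theorem 2.

(a) If $f$ is finite and bounded below and $L\ne\emptyset$, then (1) characterizes ε-optimality for every $h\in\Gamma_0(X)$ with $h(\bar x)=0$, without $(\mathcal H')$. Indeed, (1) implies (8), and it implies $\inf h<0$ because $a=0$ violates (4). Conversely, assume (8) and $\inf h<0$. A minorant covered by $\alpha=0$ is a constant $-c<0$, and it satisfies (4) with $\alpha=c/(r-\inf f)$. Neither this argument nor the proof of Theorem 2(a) uses lower semicontinuity of $f$.

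(b) With two constraints, simple selections can be insufficient even for a linear objective. On $\mathbb R^2$, take $f=x_1$, $\bar x=0$, $\varepsilon=0$ and $h_\pm=\max\{x_1,-\sqrt{\pm x_2}\}$, with value $+\infty$ where $\pm x_2<0$. Every minorant of $h_\pm$ is negative on $\{x_1<0,\ \pm x_2\ge0\}$. So all simple selections satisfy (6), although the whole axis $x_2=0$ is feasible.

## 5 Special reverse cases

### 5.1 Additional convex constraints

Let $G=(g_i)_{i\in I}$ be any family in $\Gamma_0(X)$, and put $C=\{x: g_i(x)\le0\ \forall i\in I\}$. For $\mu\in\mathbb R_+^{(I)}$, write $\mu\circ G=\sum_i\mu_ig_i$. The following result replaces [4, Theorem 4]. It requires no Moreau–Rockafellar or Attouch–Brézis condition.

**Theorem 4.** *In the setting of Theorem 1, let $\bar x\in C$. Then $\bar x$ is ε-optimal for $f$ on $S\cap C$ if and only if, for every sequential selection and every $\eta>0$,*

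$$
0\in\operatorname{cl}\bigcup_{\alpha>0,\ \lambda\in\mathbb R_+^{(J)},\ \mu\in\mathbb R_+^{(I)}}\Big(\partial_{\alpha(\varepsilon+\eta)+\langle\lambda,e\rangle+\langle\mu,G(\bar x)\rangle-1}(\alpha f+\mu\circ G)(\bar x)-\sum_j\lambda_jx_j^*\Big).
$$

*If $\{f\le\rho\}$ is weakly compact for every $\rho<r$, this relation may be replaced by*

$$
\exists\lambda\in\mathbb R_+^{(J)},\ \exists\mu\in\mathbb R_+^{(I)},\qquad\sum_j\lambda_jx_j^*\in\partial_{\varepsilon+\eta+\langle\lambda,e\rangle+\langle\mu,G(\bar x)\rangle}(f+\mu\circ G)(\bar x).
$$

*Under $(\mathcal H_0)$, simple selections suffice in both statements.*

*Proof.* By Lemma 1, ε-optimality means that $P_\tau\cap C\cap L=\emptyset$ for every selection of the relevant kind. Apply Lemma 2, for each $\eta>0$, to the system

$$
f-r+\eta\le0,\qquad g_i\le0\quad(i\in I),\qquad -a_j\le0\quad(j\in J).
$$

The corresponding set $W$ is defined by the inequalities

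$$
\alpha(f-r+\eta)+\mu\circ G-\sum_j\lambda_ja_j\ge1+\langle v,\cdot-\bar x\rangle.
$$

Expanding as in (3), we see that $W$ is the union in the first statement.

The second relation reads

$$
\sum_j\lambda_ja_j\le f+\mu\circ G-r+\eta.\tag{10}
$$

It gives $f\ge r-\eta$ on $P_\tau\cap C$, so it is sufficient.

For necessity, describe $C$ by the inequalities $-b\ge0$, where $b$ runs through the minorants of the functions $g_i$. The proof of Theorem 1(ii) applies to any family of continuous affine inequalities. It gives finitely many $\nu_k\ge0$ and minorants $b_k\le g_{i_k}$, together with $\lambda\in\mathbb R_+^{(J)}$, such that

$$
\sum_j\lambda_ja_j-\sum_k\nu_kb_k\le f-r+\eta.
$$

Then (10) holds with $\mu_i=\sum_{k:\,i_k=i}\nu_k$. □

### 5.2 Nonlinear equality constraints

Any family of convex equality constraints is covered by Theorem 4: one lists each function among both the $h_t$ and the $g_i$.

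For one equality $h(x)=0$ and finite data, [4, Corollary 3] dispenses with the multiplier of $h\le0$ by means of a lemma of Tuy [13]. The question in [4, Remark 3(b)] is whether such a reduction remains possible with extended values and additional convex constraints. The following identity provides it.

**Lemma 5.** *Let $C$ be convex, let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, and let $h\in\Gamma_0(X)$. Then*

$$
\inf_{x\in C,\ h(x)=0}f(x)=\max\Big\{\inf_{x\in C,\ h(x)\le0}f(x),\ \ \inf_{x\in C,\ 0\le h(x)<+\infty}f(x)\Big\}.
$$

*Proof.* The inequality $\ge$ follows from the inclusions between the feasible sets. Let $\rho\in\mathbb R$ exceed the right-hand side. There are $x,y\in C$ with $f(x)<\rho$, $f(y)<\rho$ and $h(x)\le0\le h(y)<+\infty$. On the segment $[x,y]$, the function $h$ is finite, convex and l.s.c., hence continuous. So it has a zero $w\in[x,y]\subseteq C$, and $f(w)<\rho$ by convexity. □

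**Corollary 1.** *Let $f,h\in\Gamma_0(X)$ and let $C$ be as in Section 5.1, with $h$ finite on $C\cap\operatorname{dom}f$. Let $\bar x\in C\cap\operatorname{dom}f$ satisfy $h(\bar x)=0$ and*

$$
\inf_{x\in C,\ h(x)\le0}f(x)<f(\bar x)-\varepsilon .
$$

*Then $\bar x$ is ε-optimal on $C\cap\{h=0\}$ if and only if it is ε-optimal on $C\cap\{h\ge0\}$. Hence it is characterized by Theorem 4 with the single reverse constraint $h\ge0$ and no multiplier for $h\le0$.*

*Proof.* In Lemma 5, the first infimum on the right is smaller than $r$. So the left-hand side is at least $r$ if and only if the second infimum is at least $r$. Since $h$ is finite on $C\cap\operatorname{dom}f$, that infimum is the value of the reverse problem. □

**Remark 3.** The finiteness assumption in Corollary 1 cannot be omitted. On $C=\mathbb R$, take $f(x)=x$ and $h(x)=x+\delta_{[-1,+\infty[}(x)$. The point $0$ solves the equality problem, while the reverse problem is unbounded below. In such cases, Theorem 4 still applies with $h$ included among the $g_i$.

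## References

[1] R. Correa, M. A. López, P. Pérez-Aros, Optimality conditions in DC constrained mathematical programming problems, arXiv:2207.14059 (2022).

[2] N. Dinh, M. A. Goberna, M. A. López, From linear to convex systems: consistency, Farkas' lemma and applications, J. Convex Anal. 13 (2006) 113–133.

[3] M. V. Dolgopolik, New global optimality conditions for nonsmooth DC optimization problems, J. Glob. Optim. 76 (2020) 25–55.

[4] M. El Maghri, H. Sellak, ε-Optimality in reverse convex optimization, arXiv:2506.00638 (2025).

[5] K. Fan, On infinite systems of linear inequalities, J. Math. Anal. Appl. 21 (1968) 475–478.

[6] R. Harada, D. Kuroiwa, Lagrange-type duality in DC programming, J. Math. Anal. Appl. 418 (2014) 415–424.

[7] J.-B. Hiriart-Urruty, Conditions for global optimality 2, J. Glob. Optim. 13 (1998) 349–367.

[8] V. Klee, Some characterizations of convex polyhedra, Acta Math. 102 (1959) 79–107.

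[9] B. Lemaire, Duality in reverse convex optimization, SIAM J. Optim. 8 (1998) 1029–1037.

[10] J.-E. Martínez-Legaz, M. Volle, Duality in D.C. programming: the case of several D.C. constraints, J. Math. Anal. Appl. 237 (1999) 657–671.

[11] A. S. Strekalovsky, Global optimality conditions for nonconvex optimization, J. Glob. Optim. 12 (1998) 415–434.

[12] I. Tseveendorj, Reverse convex problems: an approach based on optimality conditions, J. Appl. Math. Decis. Sci. (2006), Article ID 29023.

[13] H. Tuy, Convex programs with an additional reverse convex constraint, J. Optim. Theory Appl. 52 (1987) 463–486.

[14] C. Zălinescu, Convex Analysis in General Vector Spaces, World Scientific, Singapore, 2002.
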